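# Off-Policy Evaluation with Strategic Agents via a Single Published Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) when a decision maker publishes one policy and sees covariates only after agents have manipulated them. Agents differ in both their pre-strategic covariates and their cost sensitivity, so different agents submit the same report. Vo et al. (2026) avoid this information loss through local disclosure. We determine how much of it is unavoidable under global disclosure, for quadratic costs on $p$ continuous covariates. No policy with a Lipschitz gradient identifies the population. However, an explicit and arbitrarily small rough perturbation of any such policy identifies the joint law of pre-strategic covariates and sensitivities, among all bounded continuous densities. For slowly varying densities, it also reveals each individual's log-sensitivity up to an error of order $1/p$, and no published policy does essentially better. Finally, we construct a root-$n$ estimator of smooth policy values whose variance is optimal over all estimators and all vanishing perturbations of the logging policy. This variance exceeds that of an oracle who sees every agent's type by an explicit term of order $1/p^2$.

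## 1 Introduction

Decision makers (DMs) in lending, admissions and hiring often need to assess a policy before deploying it. When agents adapt their covariates to the policy in force (Hardt et al., 2016; Perdomo et al., 2020), this requires predicting how they would adapt to a different one. The prediction depends on where agents start and on how costly they find it to move.

Under *global information disclosure* (GID), the DM publishes the policy and observes neither quantity. A good report may come from a strong applicant who barely moved, or from a weak applicant who moves cheaply. Vo et al. (2026) therefore adopt *local information disclosure* (LID): the DM records a first application and then privately recommends changes. With these pre-strategic covariates and a log-normal model of cost sensitivity, they obtain a consistent estimator of policy value.

A dimension count seems to confirm that such extra data are needed, since a report has $p$ coordinates and an agent's type has $p+1$. However, the DM chooses the policy that maps types to reports. This leads to our question: *how much of the information lost under GID can be recovered by changing the published policy imperceptibly?*

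We show that nearly all of it can. The DM adds ripples at every scale, so that each agent passes up small gains that a slightly less cost-sensitive agent would take. Her report then certifies a lower bound on her sensitivity, and a volume-preservation property forces this bound to be nearly tight.

Our contributions are as follows:

- We compute the exact posterior of an agent's type under any *rough* policy (Theorem 2.3). This yields individual recovery at rate $1/p$, with a matching bound over all published policies (Corollary 2.4).
- We prove that one rough policy identifies the type distribution nonparametrically, with a sharp regularity threshold. A $\beta$-Hölder gradient permits identification for every $\beta<1$, while a Lipschitz gradient never does (Theorem 2.6).
- We give an explicit root-$n$ estimator, show that its variance is the best possible (Theorems 3.2 and 3.3), and derive a doubly robust version (Corollary 3.4).

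The appendices contain the proofs.

## 2 Strategic OPE under Global Disclosure

### 2.1 Problem Formulation

Consider a bank facing independent applicants. An applicant's *type* consists of her pre-strategic covariates $X^b\in\mathbb R^p$ and her cost sensitivity $\alpha>0$. We write the law of the type as $f(b,\alpha)\,db\,d\alpha/\alpha$, so that $f$ is the density of $(X^b,\ln\alpha)$. The two components may be dependent.

**Agent's adaptation.** A *policy* is an upper semicontinuous function $\pi:\mathbb R^p\to[0,1]$. After seeing it, the agent reports

$$X^s\in\arg\max_{x\in\mathbb R^p}\Big\{\pi(x)-\tfrac{\alpha}{2}|x-X^b|^2\Big\}.$$

The maximizer is almost surely unique (Appendix C), and $|X^s-X^b|\le\sqrt{2/\alpha}$. This is the cost $\alpha d$ of Vo et al., with the quadratic $d$ of their synthetic experiment. Their covariate space is finite, whereas ours is continuous.

**Agent's outcome.** She receives $T\sim\mathrm{Bernoulli}(\pi(X^s))$ and yields a bounded outcome $Y$. The conditional law of $Y$, given her type and treatment, depends only on $(T,X^s)$ and has mean $\mu(T,X^s)$.

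**DM's objective.** The DM observes $n$ independent copies of $(X^s,T,Y)$, all under one published policy. For a target policy $\pi^\star$, let $\bar\mu=\pi^\star\mu(1,\cdot)+(1-\pi^\star)\mu(0,\cdot)$. Let $v(b,\alpha)$ be the value of $\bar\mu$ at the response of type $(b,\alpha)$ to $\pi^\star$. The goal is to estimate $V=\mathbb E_f[v(X^b,\alpha)]$.

### 2.2 Response Decomposition

Suppose that $\pi\in C^1$. Expanding the cost shows that $x$ is a best response of type $(b,\alpha)$ exactly when

$$b=x-\frac{\nabla\pi(x)}{\alpha}\quad\text{and}\quad \alpha\ge a(x):=\sup_{z\ne x}\frac{\pi(z)-\pi(x)-\nabla\pi(x)\cdot(z-x)}{|z-x|^2/2}.\tag{1}$$

Every report therefore pools a continuum of types, indexed by $\alpha\ge a(x)$. The threshold $a(x)\in[0,\infty]$ depends only on the policy. If $\nabla\pi$ is $\kappa$-Lipschitz, then $a\le\kappa$, and the threshold cannot distinguish among agents with $\alpha>\kappa$. We consider the opposite extreme.

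**Definition 2.1 (Rough policy).** A policy is *rough* if it is $C^1$ and each of the $p$ coordinate projections of $\{x:a(x)<\infty\}$ is Lebesgue null in $\mathbb R$.

Let $w(t)=\frac12+\sum_{j\ge1}4^{-j}\cos(2^jt)$, a Weierstrass-type function.

**Lemma 2.2 (Rough policies are plentiful).** *Let $\pi_0$ be a policy with Lipschitz gradient. For $0<\sigma\le p^{-1/2}$,*

$$\pi_\sigma(x)=(1-p\sigma^2)\,\pi_0(x)+\sigma^2\sum_{i=1}^p w(x_i/\sigma)\tag{2}$$

*is a rough policy with values in $(0,1)$. Its distance from $\pi_0$ is $O(\sigma)$ in $C^1$, and $O(\sigma^{1-\beta})$ in $C^{1,\beta}$ for each $\beta\in(0,1)$. Moreover, rough policies form a dense $G_\delta$ among $C^1$ policies, under locally uniform $C^1$ convergence.*

Let $G=\alpha(X^s-X^b)$ be the agent's marginal cost. The next result describes side information under which the posterior takes the same form for every policy. A rough policy puts all of this information into the report.

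**Theorem 2.3 (Exact posterior).**

1. *For any policy, there is a variable $A\in[0,\alpha]$, drawn from the type by a kernel that does not depend on $f$, with the following property. Given $(X^s,G,A)=(x,g,c)$, the density of $\alpha$ is proportional to*
$$f(x-g/\alpha,\alpha)\,\alpha^{-p-1}\,\mathbb 1(\alpha\ge c).\tag{3}$$
2. *For a rough policy, this holds with $G=\nabla\pi(X^s)$ and $A=a(X^s)$.*

When $f$ varies slowly, (3) says that $\ln(\alpha/A)$ is close to exponential with mean $1/p$.

**Corollary 2.4 (Individual recovery).** *Let $\underline\alpha>0$. Suppose that $f$ vanishes for $\alpha<\underline\alpha$, and that for $\alpha\ge\underline\alpha$ it is positive and $C^1$ with*

$$\sqrt{2/\alpha}\,|\nabla_b\ln f|+|\alpha\,\partial_\alpha\ln f|\le L<p.$$

1. *Under a rough policy, $\hat\alpha:=\max\{a(X^s),\underline\alpha\}$ satisfies, for all $t\geq0$,*
$$\mathbb P\big(\ln\alpha\notin[\ln\hat\alpha,\ \ln\hat\alpha+t]\big)\le e^{-(p-L)t}.$$
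*Outside this event, $\hat X^b:=X^s-\nabla\pi(X^s)/\hat\alpha$ satisfies $|\hat X^b-X^b|\le(e^t-1)|X^s-X^b|$.*
2. *Under any policy, any interval of length $t$ computed from $X^s$ misses $\ln\alpha$ with probability at least $e^{-(p+L)t}$.*

### 2.3 Learning the Agents' Type Distribution

Although individuals remain uncertain, the population can be recovered exactly in every dimension.

**Assumption 2.5 (Continuous population).** The density $f$ is bounded and continuous on $\mathbb R^p\times(0,\infty)$, and $\mu$ is continuous.

This covers the conditional log-normal model whenever its feature map is continuous and $X^b$ has a bounded continuous density.

**Theorem 2.6 (Identification).** *Within the model of Assumption 2.5:*

1. *Under any rough policy $\pi$, the law of $X^s$ determines $f$. If also $f>0$ and $0<\pi<1$, the law of $(X^s,T,Y)$ determines the value of every target policy.*
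2. *Under any policy with Lipschitz gradient, every positive $f$ induces the same law of $X^s$ as some $f'\ne f$. For some $\mu$ and some smooth target, $f$ and $f'$ give different values.*

Part 1 applies to (2) with any fixed $\sigma$, and involves no limit. Since it recovers $f$, it also identifies the value of any LID protocol for the same agents. Appendix A shows that continuity of $f$ cannot simply be dropped, and that identification extends to confounded outcomes under pure gaming.

## 3 Efficient and Doubly Robust Estimators

Let $\pi_0$ be the policy that the DM intends to run. We allow only perturbations of $\pi_0$ that vanish as $n\to\infty$. This keeps the problem off-policy, since otherwise the DM could publish $\pi^\star$. To isolate the covariate shift, we first treat $\mu$ as known.

**Assumption 3.1 (Regularity).** In place of Assumption 2.5, suppose the following.

- The sensitivity lies in $\mathcal I=[\underline\alpha,\bar\alpha]$. On $\mathbb R^p\times\mathcal I$, the density $f$ is continuous, is $C^1$ in $b$, and satisfies $f+|\nabla_bf|\le M(1+|b|)^{-p-1}$.
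- The functions $\pi_0,\pi^\star,\mu$ have bounded derivatives of all orders in $x$. The Hessians of both policies have operator norm at most $\kappa<\underline\alpha$.

By the implicit function theorem, $v$ then has bounded derivatives of all orders. For $c\in\mathcal I$, define

$$\tilde v(x,c)=v\Big(x-\frac{\nabla\pi_0(x)}{c},\,c\Big),\qquad J(x,c)=\det\big(cI-\nabla^2\pi_0(x)\big),\qquad \ell=\frac{J}{\partial_cJ},$$

$$\psi(x,c)=\tilde v(x,c)+\ell(x,c)\,\partial_c\tilde v(x,c)\,\mathbb 1(c>\underline\alpha).$$

The first term of $\psi$ evaluates the target at the decoded type. The second corrects for the fact that $\hat\alpha$ underestimates $\alpha$.

The DM publishes a rough policy $\pi_n$, computes $\hat\alpha_i=\max\{a(X_i^s),\underline\alpha\}$ from its threshold function, and reports

$$\hat V=\frac1n\sum_{i=1}^n\psi(X_i^s,\hat\alpha_i).$$

No cost model or density is fitted.

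To state the variance, let $X^0$ be the agent's response to $\pi_0$. Given her type, draw $A^0\in[\underline\alpha,\alpha]$ with $\mathbb P(A^0\le c)=J(X^0,c)/J(X^0,\alpha)$ for $\underline\alpha\le c\le\alpha$. Define

$$\Sigma=\operatorname{Var}_f(v)+\mathbb E\Big[(\ell\,\partial_c\tilde v)^2(X^0,A^0)\,\mathbb 1(A^0>\underline\alpha)\Big].\tag{4}$$

**Theorem 3.2 (Root-$n$ estimation).** *Under Assumption 3.1, let $\pi_n$ be rough with $\varepsilon_n=\|\pi_n-\pi_0\|_{C^1}\le1$. Then, uniformly in $f$,*

$$n\,\mathbb E(\hat V-V)^2=\Sigma+O(\varepsilon_n+n\varepsilon_n^2).$$

*If $\varepsilon_n=o(n^{-1/2})$, then $\sqrt n(\hat V-V)\Rightarrow\mathcal N(0,\Sigma)$. Moreover,*

$$0\le\Sigma-\operatorname{Var}_f(v)\le\frac{4\Delta^2}{p^2},\qquad \Delta=\frac{\|\nabla\bar\mu\|_\infty\big(\|\nabla\pi^\star\|_\infty+\|\nabla\pi_0\|_\infty\big)}{\underline\alpha-\kappa}.\tag{5}$$

**Theorem 3.3 (Optimality over designs and estimators).** *Under Assumption 3.1, suppose that $f>0$ on $\mathbb R^p\times\mathcal I$. Let $\pi_n$ be any policies, possibly discontinuous, with $\|\pi_n-\pi_0\|_\infty\to0$. Let $\tilde V_n$ be any estimator based on $n$ observations under $\pi_n$. Then*

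$$\sup_s\ \liminf_{n\to\infty}\ \sup_{|\tau|\le n^{-1/2}} n\,\mathbb E_{f(1+\tau s)}\big(\tilde V_n-V_{f(1+\tau s)}\big)^2\ \ge\ \Sigma,$$

*where $s$ ranges over the functions $s_0-\mathbb E_fs_0$ with $s_0\in C_c^\infty(\mathbb R^{p+1})$.*

An oracle who sees every type faces the corresponding bound $\operatorname{Var}_f(v)$, and so does every LID protocol. Thus the second term of (4) is the exact price of global disclosure relative to the oracle. By (5), pre-strategic covariates can reduce the asymptotic variance by at most $4\Delta^2/p^2$.

We now allow $\mu$ to be unknown. Suppose that the law of $(T,X^s)$ under $\pi^\star$ has a density $\omega$ with respect to its law under $\pi_0$. Let $\hat\mu$ and $\hat\omega$ be fixed bounded functions, for example fitted on separate data. Assume that $\hat\mu$ has bounded derivatives of all orders and that $\hat\omega$ is Lipschitz. Write $\psi_{\hat\mu}$ for $\psi$ computed from $\hat\mu$.

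**Corollary 3.4 (Double robustness).** *In the setting of Theorem 3.2, the estimator*

$$\hat V_{\mathrm{DR}}=\frac1n\sum_{i=1}^n\Big\{\psi_{\hat\mu}(X_i^s,\hat\alpha_i)+\hat\omega(T_i,X_i^s)\big(Y_i-\hat\mu(T_i,X_i^s)\big)\Big\}$$

*has variance $O(1/n)$ and bias $\mathbb E_{\pi_0}[(\hat\omega-\omega)(\mu-\hat\mu)]+O(\varepsilon_n)$. For $\varepsilon_n=O(n^{-1/2})$, it is root-$n$ consistent if either $\hat\mu=\mu$ or $\hat\omega=\omega$.*

## 4 Examples

We illustrate the results analytically with a lottery, $\pi_0\equiv1/2$. Nobody moves under this policy, so its reports contain no evidence about costs.

**Individual recovery.** Let $X^b$ have independent standard logistic coordinates, and let $\ln\alpha$ be an independent standard exponential variable. Under the lottery, an interval covering $\ln\alpha$ with probability $1-\delta$ needs length $\ln(1/\delta)$. For $p\ge4$, Corollary 2.4 applies with $L=\sqrt{2p}+1$. The shortest fixed length over all published policies is therefore

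$$\big(1+O(p^{-1/2})\big)\,\frac{\ln(1/\delta)}{p},$$

and every $\pi_\sigma$ achieves a length of this form.

**Policy value.** For populations satisfying Assumption 3.1, the lottery gives $\tilde v=v$ and $\ell=c/p$. Hence $\psi=v+(c/p)\,\partial_cv$ for $c>\underline\alpha$. The limiting signal is $A^0=\max\{\alpha U^{1/p},\underline\alpha\}$, with $U$ uniform on $[0,1]$.

## 5 Related Work

**Policy evaluation with strategic agents.** The closest work is Vo et al. (2026), whose contrast between LID and GID motivates our question. They allow a general known primitive cost, and prove consistency using pre-strategic covariates and log-normality. Under GID, Björkegren et al. (2020) and Munro (2025) vary the policy across agents or rounds. Bracale et al. (2025) identify a Bregman cost common to all agents from two or more covariate distributions. To our knowledge, no earlier result identifies the joint law of base covariates and heterogeneous sensitivities from one post-strategic distribution, or gives the efficiency bound for this problem.

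**Muddled information.** Frankel and Kartik (2019) show how heterogeneous gaming ability obscures an agent's natural action in equilibrium. Ball (2025) studies scoring in a related model. Our DM commits to a policy and aims to learn types. Corollary 2.4 quantifies the uncertainty that no such commitment removes.

**Bunching.** The idea that unchosen reports reveal costs comes from the literature on tax notches (Kleven and Waseem, 2013). A convex kink does not identify even a common elasticity without restrictions on the population (Blomquist et al., 2021), whereas the gap after a notch does (Bertanha et al., 2023). A rough policy creates gaps at all locations and scales, which lets us recover an entire joint distribution.

**Mathematical sources.** Definition 2.1 was suggested by the Burgers equation with Brownian initial velocity, whose regular points form a null set (Sinai, 1992; Bertoin, 1998). Lemma C.1 uses Minty's (1962) parametrization of monotone maps. The signal in Section 4 is a form of multiplicative censoring (Vardi, 1989). The lower bound uses the score-operator method of van der Vaart (1991).

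## 6 Conclusion and Discussion

For quadratic costs, one published policy can identify the population, and pooling adds only the second term of (4) to the asymptotic variance of OPE. The fine structure of a policy is thus a design choice for evaluation, alongside the disclosure protocol.

These results rely on continuous covariates, precise measurement, and agents who respond to very small gains. Appendix A shows that any fixed accuracy survives sufficiently small optimization errors, but gives no rate. Remainder constants may also depend on $p$. LID therefore remains valuable when covariates are coarse or agents are inattentive. Quantifying that advantage and treating matrix-valued costs are open problems.

## A Additional Discussion

**On continuity.** Fix any policy and a bounded $f$, and let $s=\alpha/(1+\alpha)$. By (3), the conditional law of $\alpha$ given $X^s$ has no atoms. Hence $f\cdot(1+s-\mathbb E_f[s\mid X^s])$ is a different bounded density with the same law of reports. No single policy identifies all bounded measurable densities.

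**On confounding.** Suppose instead that $Y=Y(T)$, where the potential outcomes are unaffected by manipulation but correlated with the type. Let $\mu_t(b,\alpha)=\mathbb E[Y(t)\mid b,\alpha]$ be bounded and continuous. If $0<\pi<1$, inverse propensity weighting recovers the image of the signed density $f\mu_t$ under the response map. The injectivity proved in Appendix D covers signed densities. A rough policy therefore identifies $f\mu_0$ and $f\mu_1$, and hence every policy value.

**On exact optimization.** Under Assumption 3.1, fix $\delta>0$. We claim that there are a smooth policy arbitrarily near $\pi_0$, a bounded continuous $\psi'$, and $\eta>0$ such that $|\mathbb E\psi'(X^s)-V|\le\delta$ for every admissible $f$ and all $\eta$-optimal responses.

To see this, let $P^*$ be the finite measure $M(1+|b|)^{-p-1}db\,d\alpha/\alpha$ on $\mathbb R^p\times\mathcal I$, which bounds every admissible type law.

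1. By Appendix E, choose $\sigma$ so that $\hat V$ has bias at most $\delta/3$ under $\pi_\sigma$.
2. Choose $\psi'$ within $\delta/3$ of $x\mapsto\psi(x,\hat\alpha(x))$ in $L^1$ of the image of $P^*$ under the response map.
3. By Lemma C.2 and dominated convergence, choose $\eta$ so that the oscillation of $\psi'$ over the $3\eta$-optimal responses has $P^*$-integral at most $\delta/3$.
4. Truncate the series in (2) with uniform error at most $\eta$.

An $\eta$-optimal response to the truncated policy is $3\eta$-optimal for $\pi_\sigma$, which proves the claim.

## B Construction of Rough Policies

*Proof of Lemma 2.2.* We have $1/6\le w\le5/6$ and $|w'|\le1$. Also,

$$|w'(t)-w'(t')|\le\sum_{j\ge1}\min\{|t-t'|,2^{1-j}\}\le C_\beta|t-t'|^\beta.$$

A bounded function with Lipschitz gradient has bounded gradient. The range and distance claims follow.

Put $Z_n(t)=\sum_{j=1}^n\cos(2^jt)$. For $h=2^{-n}$,

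$$\frac{w(t+h)+w(t-h)-2w(t)}{h^2}=-\sum_{j\ge1}\cos(2^jt)\Big(\frac{\sin 2^{j-n-1}}{2^{j-n-1}}\Big)^2=-Z_n(t)+O(1),$$

uniformly in $t$ and $n$. Let $N=\{t:\inf_nZ_n(t)>-\infty\}$. Since $Z_n(2t)=Z_{n+1}(t)-\cos2t$, this periodic set is invariant under the doubling map of the circle. By ergodicity, it is null or conull.

For $t$ uniform over a period, $Z_n/\sqrt{n/2}$ converges in law to $\mathcal N(0,1)$ (Salem and Zygmund, 1947). If $N$ were conull, we would have $\mathbb P(Z_n<-\sqrt n)\to0$, a contradiction. So $N$ is null.

If $a(x)<\infty$, then (1) gives $\pi_\sigma(x+he_i)+\pi_\sigma(x-he_i)-2\pi_\sigma(x)\le a(x)h^2$ for all $h$ and $i$. The second differences of $\pi_0$ are $O(h^2)$, so $x_i/\sigma\in N$. Hence $\pi_\sigma$ is rough.

Density of rough policies follows by mollifying a given policy and applying (2). For $j\in\mathbb N$, consider the compact set $\{x:a(x)\le j,\ |x|\le j\}$. It is upper semicontinuous in $\pi$, because its defining inequalities pass to local $C^1$ limits. The policies for which all its coordinate projections have measure below $1/j$ therefore form an open set. The intersection of these sets over $j$ is the set of rough policies. ∎

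## C Posterior of the Agent's Type

Let $\pi$ be any policy. For pairs $r=(x,g)\in\mathbb R^{2p}$, define $S_\alpha r=\alpha x-g$ and

$$\mathcal K_\alpha=\Big\{(x,g):\ \pi(z)\le\pi(x)+g\cdot(z-x)+\tfrac\alpha2|z-x|^2\ \text{ for all }z\Big\}.$$

These sets are closed and increase with $\alpha$. A report $x$ is a best response of $(b,\alpha)$ exactly when $r=(x,\alpha(x-b))\in\mathcal K_\alpha$, and then $S_\alpha r=\alpha b$.

With $y=\alpha b$, the best responses are the maximizers in

$$u_\alpha(y)=\max_x\big\{\pi(x)+y\cdot x-\tfrac\alpha2|x|^2\big\}.\tag{6}$$

The function $u_\alpha$ is finite and convex, and every maximizer belongs to $\partial u_\alpha(y)$. Since $u_\alpha$ is differentiable almost everywhere, almost every $y$ has exactly one preimage $r_\alpha(y)\in\mathcal K_\alpha$ under $S_\alpha$.

Let $\nu_\alpha$ be the image of Lebesgue measure under $r_\alpha$. It is a Radon measure, with $\nu_\alpha(E)=\operatorname{vol}S_\alpha(E\cap\mathcal K_\alpha)$ for compact $E$. Write $R=(X^s,G)$. Substituting $y=\alpha b$ shows that $(R,\alpha)$ has law

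$$f(x-g/\alpha,\alpha)\,\alpha^{-p-1}\,\nu_\alpha(dr)\,d\alpha.\tag{7}$$

When $\pi\in C^1$, we have $g=\nabla\pi(x)$ on $\mathcal K_\alpha$, and we also regard $\nu_\alpha$ as a measure in $x$ alone.

**Lemma C.1 (Volume preservation).** *If $\alpha<\alpha'$, then $\nu_\alpha\le\nu_{\alpha'}$. If $\pi$ is rough, then $\nu_\alpha$ equals the restriction of $\nu_{\alpha'}$ to $\mathcal K_\alpha$.*

*Proof.* Let $\delta=\alpha'-\alpha$, and fix a compact $E\subset\mathcal K_\alpha$. For $r,r'\in E$, monotonicity of $\partial u_\alpha$ gives $(S_\alpha r-S_\alpha r')\cdot(x-x')\ge0$. Since $S_{\alpha'}r=S_\alpha r+\delta x$,

$$|S_{\alpha'}r-S_{\alpha'}r'|^2\ge|S_\alpha r-S_\alpha r'|^2+\delta^2|x-x'|^2.$$

Thus $S_{\alpha'}$ is injective on $E$, and $\xi:S_{\alpha'}r\mapsto x$ is Lipschitz on $D=S_{\alpha'}E$. Moreover, $\Phi=\mathrm{id}-\delta\xi$ is a 1-Lipschitz map from $D$ onto $S_\alpha E$. Therefore

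$$\nu_\alpha(E)=\operatorname{vol}S_\alpha E\le\operatorname{vol}D=\nu_{\alpha'}(E).$$

Now let $\pi$ be rough, and extend $\xi$ to a Lipschitz map on $\mathbb R^p$. Each coordinate $\xi_i$ maps $D$ into a null set, so the coarea formula gives $\int_D|\nabla\xi_i|=0$. Hence $\nabla\Phi=I$ almost everywhere on $D$. By the area formula,

$$\operatorname{vol}D=\int\#\{r\in E:S_\alpha r=y\}\,dy=\operatorname{vol}S_\alpha E,$$

because almost every $y$ has at most one preimage. Inner regularity extends both claims to Borel sets. ∎

**Lemma C.2 (Stability).** *Let $\pi_n\to\pi$ uniformly, $\alpha_n\to\alpha>0$, and $\eta_n\to0$. If (6) has a unique maximizer at $y$, then any $\eta_n$-maximizers for $(\pi_n,\alpha_n,y)$ converge to it. Moreover, $\nu^{\pi_n}_{\alpha_n}\to\nu^\pi_\alpha$ vaguely.*

*Proof.* The approximate maximizers are bounded, and upper semicontinuity makes each cluster point a maximizer. In particular, $r^{\pi_n}_{\alpha_n}(y)\to r^\pi_\alpha(y)$ for almost every $y$. For $\zeta\in C_c(\mathbb R^{2p})$, the functions $\zeta\circ r^{\pi_n}_{\alpha_n}$ vanish outside a common bounded set, so dominated convergence applies. ∎

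*Proof of Theorem 2.3.* Choose a probability measure $\lambda$ dominating $\nu_j$ for all $j\in\mathbb N$. By Lemma C.1, there are finite densities $k_q=d\nu_q/d\lambda$, for rational $q>0$, that are nondecreasing in $q$ and vanish off $\mathcal K_q$.

Put $k(r,c)=\inf_{q>c}k_q(r)$. Then $k(r,\cdot)$ is the distribution function of a locally finite measure $k(r,dc)$ on $[0,\infty)$. By Lemma C.2, $\nu_\alpha=k(\cdot,\alpha)\lambda$ for every $\alpha>0$.

Given the type, draw $A$ from $\mathbb 1(c\le\alpha)\,k(R,dc)/k(R,\alpha)$. By (7), the law of $(R,A,\alpha)$ is

$$f(x-g/\alpha,\alpha)\,\alpha^{-p-1}\,\mathbb 1(c\le\alpha)\;k(r,dc)\,\lambda(dr)\,d\alpha,\tag{8}$$

which proves (3). Note also that, almost surely, $R\in\mathcal K_c$ for every $c>A$.

If $\pi$ is rough, Lemma C.1 gives $k_q=k_{q'}\mathbb 1(a(x)\le q)$ almost everywhere, for all rationals $q<q'$. So $k(r,dc)$ is concentrated at $a(x)$, and $A=a(X^s)$. ∎

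*Proof of Corollary 2.4.* Let $\bar A=\max\{A,\underline\alpha\}$. Given $(R,A)$, the variable $\ln(\alpha/\bar A)$ has a density $\rho$ on $[0,\infty)$ proportional to $f(x-g/\alpha,\alpha)\alpha^{-p}$. Its logarithmic derivative is

$$-p+\nabla_b\ln f\cdot g/\alpha+\alpha\,\partial_\alpha\ln f.$$

For $\alpha>\bar A$, the report $x$ is a best response of $(x-g/\alpha,\alpha)$, so $|g|/\alpha\le\sqrt{2/\alpha}$. The derivative thus lies in $[-p-L,-p+L]$. Integrating shows that the hazard rate $\rho(t)/\int_t^\infty\rho$ lies in $[p-L,p+L]$.

The lower bound on the hazard rate gives the tail bound in part 1, where $\bar A=\hat\alpha$. The claim about $\hat X^b$ follows from $|\hat X^b-X^b|=(\alpha/\hat\alpha-1)|X^s-X^b|$. The upper bound shows that every interval of length $t$ has conditional probability at most $1-e^{-(p+L)t}$, which proves part 2. ∎

## D Identification of the Type Distribution

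### D.1 When the Policy Is Rough

By Lemma C.1, the $\sigma$-finite measure $m=\sup_\alpha\nu_\alpha$ satisfies $\nu_\alpha=\mathbb 1(a\le\alpha)\,m$.

We use the Monge–Ampère comparison principle (Gutiérrez, 2001, Theorem 1.4.6). Let $F_1,F_2$ be convex and continuous on the closure of an open ball $\Omega$. If $\operatorname{vol}\partial F_1(E)\le\operatorname{vol}\partial F_2(E)$ for all Borel $E\subset\Omega$, then $\min_{\bar\Omega}(F_1-F_2)=\min_{\partial\Omega}(F_1-F_2)$.

**Lemma D.1 (Every threshold occurs nearby).** *Let $\alpha>0$ and $a(x_0)\le\alpha$. For every $\delta>0$ and every open ball $\Omega$ centered at $x_0$,*

$$m\big(\Omega\cap\{\alpha<a\le\alpha+\delta\}\big)>0.$$

*Proof.* Let $\Gamma_\alpha$ be the convex conjugate of $u_\alpha$, that is, the convex envelope of $\frac\alpha2|x|^2-\pi(x)$. We have $y\in\partial\Gamma_\alpha(x)$ exactly when $x\in\partial u_\alpha(y)$. Hence $\operatorname{vol}\partial\Gamma_\alpha(E)=\nu_\alpha(E)$.

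The function $\Gamma_\alpha+\frac\delta2|x|^2$ is a convex minorant of $\frac{\alpha+\delta}2|x|^2-\pi$, so it is at most $\Gamma_{\alpha+\delta}$. Equality holds at $x_0$, where both envelopes touch their functions because $a(x_0)\le\alpha$. Set

$$F_1(x)=\Gamma_{\alpha+\delta}(x)-\delta x_0\cdot x+\tfrac\delta2|x_0|^2,\qquad F_2=\Gamma_\alpha.$$

Then $F_1-F_2\ge\frac\delta2|x-x_0|^2$, with equality at $x_0$. If the lemma failed, we would have $\nu_{\alpha+\delta}=\nu_\alpha$ on $\Omega$. The comparison principle would then place the minimum of $F_1-F_2$ on $\partial\Omega$, a contradiction. ∎

*Proof of Theorem 2.6, part 1.* Let $e$ be a bounded, continuous, integrable signed density whose image under the response map is zero. It suffices to show that $e=0$. Define

$$H(x,c)=\int_c^\infty e\big(x-\nabla\pi(x)/\alpha,\alpha\big)\,\alpha^{-p-1}\,d\alpha,$$

which is continuous on $\mathbb R^p\times(0,\infty)$. By (7), $H(x,a(x))=0$ for $m$-almost every $x$ with $a(x)>0$.

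Fix any type $(b,\alpha_0)$ and a best response $x_0$, so that $a(x_0)\le\alpha_0$. For each $c\ge\alpha_0$, Lemma D.1 supplies points $x_j\to x_0$ with $a(x_j)\to c$ and $H(x_j,a(x_j))=0$. Hence $H(x_0,c)=0$ for all $c\ge\alpha_0$. Taking the right derivative at $\alpha_0$ gives $e(b,\alpha_0)=0$.

If $f>0$, then $X^s$ has full support, because agents with large $\alpha$ move arbitrarily little. If also $0<\pi<1$, the data determine the continuous function $\mu$ everywhere. Together, $f$ and $\mu$ determine $V$. ∎

### D.2 When the Gradient Is Lipschitz

*Proof of Theorem 2.6, part 2.* Let $\nabla\pi$ be $\kappa$-Lipschitz. For $\alpha>\kappa$, the map $x\mapsto\alpha x-\nabla\pi(x)$ is a bi-Lipschitz bijection, and the response $x^s(b,\alpha)$ is continuous. Hence

$$\nu_\alpha(dx)=\det\big(\alpha I-\nabla^2\pi(x)\big)\,dx,\tag{9}$$

whose density is a polynomial of degree $p$ in $\alpha$.

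Let $q$ be the $(p+1)$-st derivative of a nonzero function in $C_c^\infty(\kappa,\infty)$, and let $\chi\in C_c^\infty(\mathbb R^p)$ be nonzero. Define

$$e(b,\alpha)=\chi(x^s(b,\alpha))\,q(\alpha)\,\alpha^{p+1}.$$

This function is continuous, compactly supported and nonzero. By (7), its image under the response map has density

$$\chi(x)\int q(\alpha)\det\big(\alpha I-\nabla^2\pi(x)\big)\,d\alpha=0.$$

For small $\tau>0$, $f'=f+\tau e$ is therefore an admissible density with the same law of reports.

By part 1, $f$ and $f'$ give different laws of reports under any policy of the form (2). So some bounded continuous $\mu(t,x)=\mu(x)$ gives that policy different values under $f$ and $f'$. By Lemma C.2, the same holds for a sufficiently fine mollification of it. ∎

## E Estimation of the Policy Value

### E.1 Upper Bound

**Lemma E.1 (Limiting signal).** *Let $\phi(x,c)$ equal $\phi_0(x)$ for $c=\underline\alpha$ and $\phi_1(x,c)$ for $c>\underline\alpha$, where both functions are bounded with bounded derivatives of all orders. Under Assumption 3.1 and a rough policy $\pi$ with $\|\pi-\pi_0\|_{C^1}=\varepsilon$,*

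$$\mathbb E_\pi\phi(X^s,\hat\alpha)=\mathbb E\phi(X^0,A^0)+O(\varepsilon),$$

*uniformly in $f$.*

*Proof.* For $\underline\alpha\le t\le\alpha$,

$$\phi(x,t)=\phi_1(x,\alpha)-\int_{\underline\alpha}^\alpha\partial_c\phi_1(x,c)\,\mathbb 1(t\le c)\,dc+\big(\phi_0(x)-\phi_1(x,\underline\alpha)\big)\mathbb 1(t\le\underline\alpha).$$

Fix $\underline\alpha\le c\le\alpha$. Under $\pi$, Lemma C.1 gives $\mathbb 1(\hat\alpha\le c)\,\nu^\pi_\alpha=\nu^\pi_c$. Under $\pi_0$, equation (9) gives $\mathbb P(A^0\le c\mid\text{type})\,\nu^{\pi_0}_\alpha=\nu^{\pi_0}_c$.

By (7), it therefore suffices to compare the following integral under the two policies, for bounded Lipschitz $\zeta$:

$$\int\zeta(x)f(x-g/\alpha,\alpha)\,\nu_c(dr)=c^p\int\zeta(x_b)\,f\Big(x_b-\frac c\alpha(x_b-b),\,\alpha\Big)\,db.$$

Here $x_b$ is the response of type $(b,c)$. The first-order conditions for the two policies give $c(x_b-x_b^0)=\nabla\pi(x_b)-\nabla\pi_0(x_b^0)$, so

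$$|x_b-x_b^0|\le\varepsilon/(\underline\alpha-\kappa).\tag{10}$$

For both policies, the first argument of $f$ lies within $\sqrt{2/\underline\alpha}$ of $b$. The integrands thus differ by $O(\varepsilon)(1+|b|)^{-p-1}$, uniformly in $c$, $\alpha$ and $f$. Integrating proves the lemma. ∎

*Proof of Theorem 3.2.* For smooth $F$, we have $(F+\ell\,\partial_cF)\,\partial_cJ=\partial_c(FJ)$. Integrating this identity and adding the atom at $\underline\alpha$ gives

$$\mathbb E\big[F(X^0,A^0)+(\ell\,\partial_cF)(X^0,A^0)\,\mathbb 1(A^0>\underline\alpha)\ \big|\ \text{type}\big]=F(X^0,\alpha).$$

Taking $F=\tilde v$ shows that $\mathbb E[\psi(X^0,A^0)\mid\text{type}]=v$. For $c>\underline\alpha$,

$$\psi^2=\tilde v^2+\ell\,\partial_c(\tilde v^2)+(\ell\,\partial_c\tilde v)^2.$$

Taking $F=\tilde v^2$ therefore shows that $\operatorname{Var}\psi(X^0,A^0)=\Sigma$.

Apply Lemma E.1 to $\psi$ and $\psi^2$. Each summand of $\hat V$ has mean $V+O(\varepsilon_n)$ and variance $\Sigma+O(\varepsilon_n)$. The summands are independent and uniformly bounded, which gives the risk formula and the central limit theorem.

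For (5), note that $\ell=1/\operatorname{tr}(cI-\nabla^2\pi_0)^{-1}\le2c/p$. Also $\tilde v(x,c)=\bar\mu(x^\star)$, where $x^\star$ solves $c(x^\star-x)=\nabla\pi^\star(x^\star)-\nabla\pi_0(x)$. Differentiating in $c$ gives

$$\partial_cx^\star=-\big(cI-\nabla^2\pi^\star(x^\star)\big)^{-1}(x^\star-x).$$

Hence $|c\,\partial_c\tilde v|\le\Delta$, and so $|\ell\,\partial_c\tilde v|\le2\Delta/p$. ∎

*Proof of Corollary 3.4.* The summands are bounded, which gives the variance bound. By the preceding proof, the first term has mean

$$\mathbb E_{\pi^\star}\hat\mu+O(\varepsilon_n)=V-\mathbb E_{\pi_0}[\omega(\mu-\hat\mu)]+O(\varepsilon_n).$$

The second has mean $\mathbb E_{\pi_n}[\hat\omega(\mu-\hat\mu)]$. Its integrand is bounded and Lipschitz, so by (10), replacing $\pi_n$ with $\pi_0$ changes it by $O(\varepsilon_n)$. ∎

### E.2 Lower Bound

*Proof of Theorem 3.3.* Expectations are under $f$ unless indicated otherwise. Define $Bs=\mathbb E[s\mid X^0,A^0]$, and let $s_n=\mathbb E[s\mid X^s]$ under $\pi_n$.

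**Step 1: an information bound for every design.** Let $R_n$ and $A_n$ be the variables of Theorem 2.3 under $\pi_n$, and let $\bar A_n=\max\{A_n,\underline\alpha\}$. By (3), $\mathbb E[s\mid R_n,A_n]=Q(R_n,\bar A_n)$, where

$$Q(x,g,c)=\frac{\int_c^{\bar\alpha}(sf)(x-g/\alpha,\alpha)\,\alpha^{-p-1}\,d\alpha}{\int_c^{\bar\alpha}f(x-g/\alpha,\alpha)\,\alpha^{-p-1}\,d\alpha}.$$

This function does not depend on the policy. Since $f$ is positive and continuous, $Q$ extends to a bounded continuous function on $\mathbb R^{2p}\times\mathcal I$.

For $\zeta\in C_c(\mathbb R^{2p})$ and $c\in\mathcal I$, equation (8) gives

$$\mathbb E\big[\zeta(R_n)\mathbb 1(\bar A_n\le c)\big]=\int_{\mathcal I}\alpha^{-p-1}\int\zeta(r)f(x-g/\alpha,\alpha)\,\nu^{\pi_n}_{\min\{\alpha,c\}}(dr)\,d\alpha.$$

The inner integrals converge by Lemma C.2. They are uniformly bounded, because $\nu_c(E)\le\operatorname{vol}S_cE$ for every policy and compact $E$. By (9), the limit is the corresponding expectation for $(X^0,\nabla\pi_0(X^0),A^0)$. Thus $(R_n,\bar A_n)$ converges in law to this triple. Jensen's inequality now gives

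$$\limsup_n\mathbb Es_n^2\le\lim_n\mathbb E\,Q(R_n,\bar A_n)^2=\mathbb E(Bs)^2.\tag{11}$$

**Step 2: from information to risk.** Under $f(1+\tau s)$, the value is $V+\tau\mathbb E[vs]$. One observation has likelihood ratio $1+\tau s_n$, because the law of $(T,Y)$ given $X^s$ does not depend on $f$. Its Fisher information is $\mathbb Es_n^2+o(1)$, uniformly over $|\tau|\le n^{-1/2}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for an affine function of $\tau$ from below. The bound is the squared slope, divided by the sum of the average sample information and the prior's information. The squared-cosine prior on $[-n^{-1/2},n^{-1/2}]$ has information less than $10n$. By (11), the limit inferior in the theorem is therefore at least

$$\frac{(\mathbb E[vs])^2}{\mathbb E(Bs)^2+10}.\tag{12}$$

**Step 3: the least favorable direction.** We may assume $\Sigma>0$. The adjoint of $B:L^2(\text{type})\to L^2(X^0,A^0)$, written in the coordinates $(X^0,\alpha)=(x,\alpha)$, is

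$$B^*\phi=\frac1{J(x,\alpha)}\Big[\phi(x,\underline\alpha)J(x,\underline\alpha)+\int_{\underline\alpha}^\alpha\phi(x,c)\,\partial_cJ(x,c)\,dc\Big].$$

The pair $(X^0,\alpha)$ has a positive density on $\mathbb R^p\times\mathcal I$. If $B^*\phi=0$, then for almost every $x$ the bracket vanishes for almost every $\alpha$, and by continuity for all $\alpha<\bar\alpha$. Since $J$ and $\partial_cJ$ are positive, $\phi=0$ almost surely. Hence $B$ has dense range.

The admissible functions $s$ are dense among centered elements of $L^2(\text{type})$, and $B$ preserves means. We can therefore choose admissible $s^{(j)}$ with $Bs^{(j)}\to\psi-V$ in $L^2$. Since $B^*\psi=v$,

$$\mathbb E[vs^{(j)}]=\mathbb E[\psi\,Bs^{(j)}]\to\Sigma,\qquad\mathbb E(Bs^{(j)})^2\to\Sigma.$$

Substituting $s=j\,s^{(j)}$ in (12) and letting $j\to\infty$ gives the bound $\Sigma$. ∎
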